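# What a Gradient Is Worth in Batch Active Learning for Gaussian Process Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many queries derivatives save in Gaussian process regression on $[0,1]^d$, for a known kernel and exact observations, as the target variance tends to zero. We first treat infinitely smooth stationary kernels with a regular spectral density, in any fixed dimension and for any fixed batch size. D-optimal batch active learning then needs essentially no more scalar observations than the best linear measurements, although its criterion involves function values only. For the squared exponential kernel, gradients reduce the number of queried points by a factor tending to exactly $d+1$, and no design does better. Finite smoothness gives a different answer. For Matérn kernels of fixed smoothness $\nu>1$, the factor between optimal designs is $(1-1/\nu+o(1))\,d$ when the target variance tends to zero first and $d\to\infty$ afterwards. The lower bound holds for every design, and independent uniform points attain it.

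## 1 Introduction

Active learning decides where an expensive function should be evaluated, and batch active learning takes several such decisions at once. Many simulators and sensors can also return a gradient. Yu, Zimmer and Nguyen-Tuong [22] combined these ideas in an algorithm called BALGPD. It conditions a Gaussian process (GP) on values and gradients, and selects each batch from the predictive covariance of the values. They proved that derivatives can only reduce this covariance on a common set of points, but their decay bound is the same with and without derivatives. Their experiments show a saving in measurements, which they point out must be weighed against the cost of obtaining gradients. The size of that saving was left undetermined.

An exact gradient query can be imitated by $d+1$ nearby values, so the saving is at most a factor $d+1$. Two things could make it smaller. The selection rule might choose points where the gradient is already known. Differentiation also amplifies the high frequencies that the design cannot resolve. We show that the first effect does not occur for smooth kernels, and we compute the second for Matérn kernels in high dimension.

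Our contributions are as follows. Both concern a known kernel and a target variance $\varepsilon\to0$.

- **Smooth kernels, every dimension (Theorem 1).** Let $m(\varepsilon)$ be the least number of arbitrary linear measurements that achieve integrated variance $\varepsilon$. Assume conditions (A1) and (A2) below, a fixed batch size, and noise variance at most $\varepsilon^{1+\delta}$. Then D-optimal BALGPD achieves maximal variance $\varepsilon$ with at most $(1+\delta)\,m(\varepsilon^{1+\delta})$ scalar observations. For the squared exponential kernel, each partial derivative is therefore asymptotically worth exactly one value.
- **Matérn kernels, high dimension (Theorem 2).** For fixed $\nu$ and exact data, we find the optimal number of queries up to a factor tending to one as $d\to\infty$. A query returning all derivatives up to order $r<\nu$ is worth $(1-r/\nu)\binom{d+r}{r}$ values. Neither clustering the points nor mixing the orders improves on this.

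Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 states the results, Section 5 gives examples and Section 6 discusses limitations. Full proofs are in the supplementary materials.

## 2 Related Work

GP regression with derivatives is long established in computer experiments [14]; see the survey [13], and [7, 17] for scalable inference. The analysis in [22] builds on [23] and on information gain bounds [19], which have since been studied further [10]. For a fixed noise level, derivatives can improve minimax rates [4, 8]. That regime differs from ours.

With exact data and Matérn smoothness, the optimal integrated variance has order $N^{-2\nu/d}$ with or without derivatives [15]. The saving is therefore contained in the leading constant. Such constants are classical for certain processes on an interval [15, 20]. For polynomials, generic values and gradients impose independent conditions apart from known exceptions [2], but this says nothing about stability or about points chosen by an algorithm. Adcock and Sui [1] show that gradients give sparse recovery in a stronger norm, under essentially the same sufficient sample size. We know of no earlier result that determines the saving for GP regression in several variables.

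Several ideas in our proofs come from elsewhere. Comparing greedy selection with widths through determinants follows [5, 16]. That unresolved components act as noise is known for random inputs [6, 18], and we need a version for every design. For values only, our translation identity (7) is closely related to Oppenheim's inequality [9]. The recursion in Supplement C is a rigorous version, with derivatives, of a learning curve approximation in [18], and it resembles the iterated Monte Carlo corrections of [12].

## 3 Batch Active Learning in GP Regression

Let $\mathcal X=[0,1]^d$ and $e_\xi(x)=e^{2\pi i\xi\cdot x}$. The prior $f$ is a centred GP with kernel
$$k(x,y)=\int_{\mathbb R^d}e_\xi(x-y)\,S(\xi)\,d\xi,$$
where the spectral density $S$ is positive, even and integrable.

### 3.1 Gaussian Process Regression with Derivatives

A *design* consists of points $x_j$ and nonempty, downward closed sets $\Lambda_j$ of multi-indices. It observes $\partial^\beta f(x_j)$ for $\beta\in\Lambda_j$, with independent Gaussian noise of variance $\sigma^2\ge0$. A *query of order $r$* has $\Lambda_j=\{|\beta|\le r\}$ and returns $D_r=\binom{d+r}{r}$ scalars.

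Write $v(x)$ for the posterior variance of $f(x)$, and put
$$\mathcal E=\int_{\mathcal X}v(x)\,dx,\qquad \bar v=\max_{\mathcal X}v .$$
These quantities depend on the data only through the design. A lower bound for all designs thus applies to every run of every adaptive rule.

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the Mercer eigenvalues of $k$ on $\mathcal X$, and set
$$w_j=\sum_{i>j}\lambda_i,\qquad m(\varepsilon)=\min\{j:w_j\le\varepsilon\}.$$
Any $M$ scalar linear observations leave $\mathcal E\ge w_M$, with equality for the leading Karhunen–Loève coefficients [15]. Let $N_r(\varepsilon)$ be the least number of exact queries of order $r$ that achieve $\mathcal E\le\varepsilon$. Then
$$N_r(\varepsilon)\ge m(\varepsilon)/D_r. \tag{1}$$
The ratio $N_0(\varepsilon)/N_r(\varepsilon)$ measures the worth of a query of order $r$.

### 3.2 The Active Learning Algorithm

Let $\Sigma_p(x_1,\dots,x_n)$ be the current posterior covariance matrix of $f(x_1),\dots,f(x_n)$. We study the D-optimal version of the algorithm in [22], with the kernel held fixed and with approximate optimisation allowed.

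> **BALGPD with batch size $n$.** Start without data. In each round $t=1,2,\dots$:
> 1. Choose $x_1,\dots,x_n\in\mathcal X$ such that $\det\Sigma_p(x_1,\dots,x_n)$ is at least half its maximum.
> 2. Observe the values and the available derivatives at these points.
> 3. Update the posterior.

We write $\bar v_t$ for the maximal variance after round $t$. With exact queries of order $r$, let $N_r^{\rm AL}(\varepsilon)$ be the number of points used until $\bar v_t\le\varepsilon$.

## 4 Theoretical Analysis

### 4.1 Smooth Kernels

We assume the following.

- **(A1)** For every $p$, $S(\xi)=O(|\xi|^{-p})$ as $|\xi|\to\infty$.
- **(A2)** For every $a\in(0,1)$ there is $C_a$ with $\int_{|\omega|\le1}S(\xi+\omega)\,d\omega\le C_aS(\xi)^{1-a}$ for all $\xi$.

These conditions hold for the squared exponential and rational quadratic kernels, and for $S(\xi)=\exp(-|\xi|^\gamma)$ with any $\gamma>0$.

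**Theorem 1.** *Assume (A1) and (A2). Fix $d$, $n$, $r$ and $\delta\in(0,\frac12]$, and let each $\Lambda_j$ be any nonempty downward closed subset of $\{|\beta|\le r\}$. For all sufficiently small $\varepsilon$ and all $\sigma^2\le\varepsilon^{1+\delta}$, BALGPD reaches $\bar v_t\le\varepsilon$ using at most*
$$(1+\delta)\,m(\varepsilon^{1+\delta})$$
*scalar observations.*

*Proof (sketch).* A large variance at $x$ is witnessed by a function $\psi$ that is large at $x$ and nearly invisible to the data. By the Leibniz rule, $(\cdot-x)^\beta\psi$ is nearly invisible too. It witnesses a large variance of $\partial^\beta f(x)$ under a slightly enlarged kernel. Every scalar observation thus contributes a large factor to a Gram determinant, which the eigenvalues bound from above. See Supplement A. ∎

**Corollary 1.** *Assume (A1) and (A2), and suppose that $m(\varepsilon)$ is regularly varying as a function of $\log(1/\varepsilon)$. Then, for all fixed $d$, $n$ and $r$,*
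$$N_r^{\rm AL}(\varepsilon)\sim N_r(\varepsilon)\sim m(\varepsilon)/D_r\qquad(\varepsilon\to0).$$
*This applies to the squared exponential kernel with arbitrary length scales, for which*
$$N_r^{\rm AL}(\varepsilon)\sim\frac1{D_r\,d!}\left(\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\right)^d .$$
*In particular, $N_0^{\rm AL}(\varepsilon)/N_1^{\rm AL}(\varepsilon)\to d+1$.*

*Remark.* The determinant cannot be replaced by the trace or the largest eigenvalue of $\Sigma_p$, the other two criteria in [22]. Both are at most $n\bar v$, and both attain this value at $n$ copies of a maximiser of $v$. With exact data, such a batch is no better than a single query.

### 4.2 Matérn Kernels

Now let $S(\xi)=A(\ell^{-2}+|\xi|^2)^{-\nu-d/2}$, so that derivatives of every order $r<\nu$ exist. For a design made of queries of orders $r_j<\nu$, define its *effective size*
$$B=\sum_j\Bigl(1-\frac{r_j}{\nu}\Bigr)D_{r_j}.$$

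**Theorem 2.** *Fix $\nu>0$ and $q\in(0,1)$. There is $d_0$ such that, for all $d\ge d_0$, all $A,\ell>0$ and all sufficiently small $\varepsilon$, the following hold.*

*(a) Every design made of queries of orders $r_j<\nu$ that achieves $\mathcal E\le\varepsilon$ has*
$$B\ge q\,\frac d{2\nu}\,m(\varepsilon).$$

*(b) For each integer $0\le r<\nu$, exact queries of order $r$ at independent uniform points achieve $\mathbb E\,\mathcal E\le\varepsilon$ as soon as*
$$B\ge q^{-1}\frac d{2\nu}\,m(\varepsilon).$$

Dividing the bounds for orders $0$ and $r$ gives the worth of a query.

**Corollary 2.** *For fixed $\nu$ and an integer $0\le r<\nu$,*
$$\lim_{d\to\infty}\liminf_{\varepsilon\to0}\frac{N_0(\varepsilon)}{D_rN_r(\varepsilon)}=\lim_{d\to\infty}\limsup_{\varepsilon\to0}\frac{N_0(\varepsilon)}{D_rN_r(\varepsilon)}=1-\frac r\nu .$$

*Remark.* In this limit, values need $\frac d{2\nu}m(\varepsilon)$ queries. For $\nu>1$, gradients need $\frac1{2(\nu-1)}m(\varepsilon)$ queries, a dimension-free multiple of the number of optimal linear measurements.

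The difficult part is (a), because a design may contain clusters at all scales. Take the points to be distinct and put
$$V=\operatorname{span}_{\mathbb C}\{\xi\mapsto\xi^\beta e_\xi(x_j):|\beta|\le r_j\},\qquad M=\dim V.$$
For a positive weight $W$ with $V\subset L^2(W)$, define
$$I_W(\xi)=\sup_{p\in V\setminus\{0\}}\frac{|p(\xi)|^2}{\int|p|^2W}.$$
This is the information that the design carries about the wave $e_\xi$ against a background with spectral density $W$. It equals $\sum|p(\xi)|^2$ over any basis of $V$ orthonormal in $L^2(W)$, so $\int I_WW=M$.

Let $\gamma_\theta$ be the density of $\mathcal N(0,\theta I_d)$, let $\mu_R$ be the uniform probability on the sphere of radius $R$, and put
$$W_T=\int_T^\infty\gamma_\theta\,\theta^{-\nu-1}d\theta .$$

**Proposition 1.** *Fix $\nu>0$ and $\delta\in(0,\frac14)$. As $d\to\infty$, uniformly over all such designs, all $T>0$ and all $R$ with $(1-\delta)dT\le R^2\le dT$,*
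$$\int I_{W_T}\,d\mu_R\le(1+C_\nu\delta+o(1))\,\nu T^\nu B .$$

A single isolated query of order $r$ contributes about $(\nu-r)D_rT^\nu$. The proposition says that no arrangement of queries does better than the sum of these contributions.

*Proof (sketch).* Translations of $\xi$ act triangularly on $V$. Each Gram–Schmidt basis function therefore has a correlation of modulus one with each of its translates. Hermite expansions convert this into a constraint on its radial profile, which becomes stronger with the order of the query. A renewal argument bounds its mass near radius $\sqrt{dT}$, and Newton's shell theorem passes to a single sphere. See Supplement B. ∎

## 5 Worked Examples

**Cost of a gradient.** In the limit of Theorem 2, a gradient is worth $d/3$ values for the Matérn-3/2 kernel and $3d/5$ values for the Matérn-5/2 kernel. Gradients from forward differences with a vanishing step cost $d+1$ evaluations per point. They therefore raise the total number of evaluations by factors $3$ and $5/3$, respectively. For the squared exponential kernel, Corollary 1 shows that they break even.

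**One dimension.** The fine-scale limit of the Matérn-3/2 process is integrated Brownian motion. Observe it on the integer grid. Given values and slopes, the variance within a cell is $t^3(1-t)^3/3$, with mean $1/420$. Given values only, the slopes have a tridiagonal precision matrix with rows $(2,8,2)$, and the mean variance becomes $(5/\sqrt3-1/2)/420$. The variance scales as the cube of the spacing, so slopes save a factor $(5/\sqrt3-1/2)^{1/3}\approx1.336$. This is close to $1+d(1-1/\nu)=4/3$, although Theorem 2 makes no claim at $d=1$.

## 6 Discussion & Conclusion

For the squared exponential kernel, the value-based D-optimal rule of [22] obtains the largest possible saving from derivatives. For Matérn kernels in high dimension, a fraction $1/\nu$ of the saving from gradients is unavailable to every rule.

The results are asymptotic, and they do not cover a fixed positive noise level or estimated hyperparameters. In Theorem 2, the threshold on $\varepsilon$ depends on $d$ and on the kernel. We have not proved that BALGPD itself attains the Matérn bound. That question remains open, as does the exact Matérn ratio in a fixed dimension.

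## References

1. Adcock, B., Sui, Y.: Compressive Hermite interpolation. Constr. Approx. 50 (2019)
2. Alexander, J., Hirschowitz, A.: Polynomial interpolation in several variables. J. Algebraic Geom. 4 (1995)
3. Aronszajn, N.: Theory of reproducing kernels. Trans. AMS 68 (1950)
4. Dai, X.: Nonparametric estimation via partial derivatives. arXiv:2209.07672
5. DeVore, R., Petrova, G., Wojtaszczyk, P.: Greedy algorithms for reduced bases in Banach spaces. Constr. Approx. 37 (2013)
6. El Karoui, N.: The spectrum of kernel random matrices. Ann. Statist. 38 (2010)
7. Eriksson, D., et al.: Scaling Gaussian process regression with derivatives. NeurIPS (2018)
8. Hall, P., Yatchew, A.: Nonparametric estimation when data on derivatives are available. Ann. Statist. 35 (2007)
9. Horn, R., Johnson, C.: Matrix Analysis, 2nd edn. Cambridge University Press (2012)
10. Janz, D., Akhavan, A., Tsybakov, A.: Maximum effective dimension and information gain. arXiv:2608.24450
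11. Kaluza, T.: Über die Koeffizienten reziproker Potenzreihen. Math. Z. 28 (1928)
12. Krieg, D.: Optimal Monte Carlo methods for $L^2$-approximation. Constr. Approx. 49 (2019)
13. Laurent, L., et al.: An overview of gradient-enhanced metamodels with applications. Arch. Comput. Methods Eng. 26 (2019)
14. Morris, M., Mitchell, T., Ylvisaker, D.: Bayesian design and analysis of computer experiments: use of derivatives in surface prediction. Technometrics 35 (1993)
15. Ritter, K.: Average-Case Analysis of Numerical Problems. Springer (2000)
16. Santin, G., Haasdonk, B.: Convergence rate of the data-independent P-greedy algorithm in kernel-based approximation. Dolomites Res. Notes Approx. 10 (2017)
17. Seung, H., Katzfuss, M.: Scalable derivative Gaussian processes via exact gradient reduction. arXiv:2606.02909
18. Sollich, P., Halees, A.: Learning curves for Gaussian process regression: approximations and bounds. Neural Comput. 14 (2002)
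19. Srinivas, N., et al.: Gaussian process optimization in the bandit setting. ICML (2010)
20. Wahba, G.: On the regression design problem of Sacks and Ylvisaker. Ann. Math. Statist. 42 (1971)
21. Widom, H.: Asymptotic behavior of the eigenvalues of certain integral equations. Trans. AMS 109 (1963)
22. Yu, H.S.A., Zimmer, C., Nguyen-Tuong, D.: Batch active learning in Gaussian process regression using derivatives. arXiv:2408.01861
23. Zimmer, C., Meister, M., Nguyen-Tuong, D.: Safe active learning for time-series modeling with Gaussian processes. NeurIPS (2018)

---

# Supplementary Materials

## A Smooth Kernels

Write $\|\cdot\|_k$ for the reproducing kernel Hilbert space (RKHS) norm. We use three standard facts.

**Variational formula.** If the functionals $L_bf$ are observed with noise variances $\sigma_b^2$, then
$$\operatorname{Var}(Lf\mid\text{data})=\max\Bigl\{(L\psi)^2:\ \|\psi\|_k^2+\sum_b\sigma_b^{-2}(L_b\psi)^2\le1\Bigr\}. \tag{2}$$
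When $\sigma_b=0$, the corresponding term stands for the constraint $L_b\psi=0$.

**Interpolation.** By (A1), the RKHS unit ball is bounded in every $C^p(\mathcal X)$, and $\mathbb E\|f\|^2_{H^p(\mathcal X)}<\infty$ for every $p$. Let $f_j$ be the Karhunen–Loève expansion truncated after $j$ terms. It is a conditional expectation, so $\mathbb E\|f-f_j\|_{H^p}^2\le\mathbb E\|f\|_{H^p}^2$. Also $\mathbb E\|f-f_j\|_{L^2}^2=w_j$. Sobolev embedding and interpolation give, for each $a\in(0,1)$,
$$\|\psi\|_{C^1(\mathcal X)}\le C_a\|\psi\|_{L^\infty(\mathcal X)}^{1-a}\quad(\|\psi\|_k\le1),\qquad \mathbb E\|f-f_j\|_{C^r(\mathcal X)}^2\le C_aw_j^{1-a}. \tag{3}$$
Moreover, $w_j$ is positive and decays faster than every power of $j$.

**Products.** Let $k'$ have spectral density $S'=S*\mathbf 1_{\{|\omega|\le1\}}$. This kernel is the product of $k$ and a band-limited kernel, whose RKHS norm is the $L^2$ norm. By Aronszajn's product theorem [3],
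$$\|\chi\psi\|_{k'}\le\|\chi\|_{L^2(\mathbb R^d)}\|\psi\|_k\quad\text{if }\operatorname{supp}\hat\chi\subset\{|\omega|\le1\}. \tag{4}$$

### Proof of Theorem 1

Put $m_1=m(\varepsilon^{1+\delta})$ and $c_0=nD_r$. Let $T$ be the last round after which the number $M$ of scalar observations is at most $(1+\delta)m_1$. Then $M\ge(1+\delta)m_1-c_0$. Suppose, for a contradiction, that $\bar v_T>\varepsilon$.

Let $a\in(0,\frac18)$, to be chosen at the end. Write $X\lesssim Y$ if $X\le\varepsilon^{-Ca}Y$ for all small $\varepsilon$, with $C$ depending only on $n$ and $r$. The decay of $w_j$ gives $M\lesssim1$.

*Step 1: the points of a batch are uncertain and separated.* Consider the batch $x_1,\dots,x_n$ of a round $t\le T$. Let $v_i(x)$ be the variance of $f(x)$ given the earlier rounds and the exact values $f(x_l)$, $l\ne i$.

If $x_i$ is replaced by $x$, then $\det\Sigma_p$ is multiplied by $v_i(x)/v_i(x_i)$. Hence $v_i\le2v_i(x_i)$ on $\mathcal X$.

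Now predict $f(x)$ from the earlier rounds and all $n$ exact values. The weight of $f(x_i)$ is a conditional covariance divided by $v_i(x_i)$. By Cauchy–Schwarz, its modulus is at most $\sqrt2$. Substituting noisy values in this predictor gives $\bar v_t\le2v_i(x_i)+2n\sigma^2$. Since $\bar v_t>\varepsilon$ and $\sigma^2\le\varepsilon^{1+\delta}$,
$$v_i(x_i)\ge\bar v_t/3 .$$

Let $\psi_i$ attain the maximum (2) for $v_i(x_i)$. Then $\psi_i(x_i)^2=v_i(x_i)$, $\psi_i(x_l)=0$ for $l\ne i$, and $\psi_i^2\le2v_i(x_i)$ on $\mathcal X$. By (3),
$$|x_i-x_l|\ge c\,v_i(x_i)^{a/2}\gtrsim1 .$$

*Step 2: a lower bound on a determinant.* Apply the same $M$ noisy observations to a GP with kernel $k'$, and let $K'$ be their covariance matrix. Order them by round, then by point, then by $|\beta|$.

Fix a real Schwartz function $b$ that is positive on $\mathcal X$ and has its spectrum in the unit ball. For the observation $(t,i,\beta)$, put $\phi=\chi\psi_i$, where
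$$\chi(x)=b(x)\,(x-x_i)^\beta\prod_{l\ne i}\left(\frac{|x-x_l|^2}{|x_i-x_l|^2}\right)^{r}.$$
The spectrum of $\chi$ lies in the unit ball, and Step 1 gives $\|\chi\|_{L^2}+\|\chi\|_{C^r(\mathcal X)}\lesssim1$. The function $\phi$ has four properties.

- By (4), $\|\phi\|_{k'}\lesssim1$.
- At each point $y$ of an earlier round, with index set $\Lambda$, the Leibniz rule gives $\sum_{\kappa\in\Lambda}|\partial^\kappa\phi(y)|^2\lesssim\sum_{\kappa\in\Lambda}|\partial^\kappa\psi_i(y)|^2$. This uses that $\Lambda$ is downward closed.
- All preceding observations of round $t$ vanish on $\phi$.
- $\partial^\beta\phi(x_i)=\beta!\,b(x_i)\psi_i(x_i)$.

By (2) for the kernel $k'$, the variance of this observation given its predecessors is $\gtrsim\bar v_t$. If it is the $j$-th observation, at most $j+c_0$ observations have been made by the end of round $t$. Thus $\bar v_t\ge\max(w_{j+c_0},\varepsilon)$, and
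$$\det K'\ge\varepsilon^{CaM}\prod_{j=1}^M\max(w_{j+c_0},\varepsilon). \tag{5}$$

*Step 3: an upper bound.* Use (A2) and distinguish the cases $S\ge\varepsilon^2$ and $S<\varepsilon^2$. This gives
$$S'\le C_a\varepsilon^{-2a}S+C_a\varepsilon^{2-4a}S^a .$$
By (A1), $S^a$ has all moments. Split $f=f_j+(f-f_j)$ and use (3). Then $K'$ is dominated by a positive semidefinite matrix of rank at most $j$, plus one of norm at most
$$C_aM\bigl(\varepsilon^{-2a}w_j^{1-a}+\varepsilon^{2-4a}\bigr)+\sigma^2,$$
after enlarging $C_a$. Put $u_j=\max(w_j,\varepsilon^{1+\delta})$. The $(j+1)$-st largest eigenvalue of $K'$ is therefore $\lesssim u_j$, and
$$\det K'\le\varepsilon^{-CaM}\prod_{j=1}^Mu_{j-1}. \tag{6}$$

*Step 4: comparison.* We always have $\max(w_j,\varepsilon)\ge u_j$. For $j\ge m_1$ we have $\max(w_j,\varepsilon)=\varepsilon^{-\delta}u_j$. By telescoping, $\prod_{j=1}^M u_{j-1}/u_{j+c_0}\le\varepsilon^{-2(c_0+1)}$ for small $\varepsilon$. Hence (5) and (6) imply
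$$\delta(M-m_1)\le2CaM+2(c_0+1).$$
Here $M-m_1\ge\delta m_1-c_0$, $M\le2m_1$ and $m_1\to\infty$. The inequality fails for small $\varepsilon$ if $a<\delta^2/(8C)$. ∎

### Proof of Corollary 1

Combine (1) with Theorem 1 and let $\delta\to0$.

For the squared exponential kernel, rescale the coordinates so that $\mathcal X$ is a box and
$$k(x,y)=g(x)g(y)\sum_\beta\frac{x^\beta y^\beta}{\beta!},\qquad g(x)\propto e^{-|x|^2/2}.$$
Let $J_p=\binom{p+d}{d}$. Removing the terms of degree at most $p$ shows that $w_{J_p}\le C^p/p!$.

On the span of the functions $gx^\beta$ with $|\beta|\le p$, the squared RKHS norm is at most $p!$ times the sum of the squared coefficients. The squared $L^2$ norm is at least $C^{-p}$ times that sum, by expansion in Legendre polynomials. Hence $\lambda_{J_p}\ge C^{-p}/p!$.

It follows that $\log(1/w_j)\sim p\log p$ for $J_{p-1}\le j<J_p$. Since $J_p\sim p^d/d!$, the formula follows. ∎

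## B Matérn Kernels: the Lower Bound

Noise only increases $\mathcal E$, so we take $\sigma=0$. At a repeated point we keep only the query of highest order. Note that $M\le C_\nu B$.

Let $S_\infty(\xi)=A|\xi|^{-d-2\nu}$ and let $\omega_d$ be the volume of the unit ball. Define $\Omega$ by $\int_{|\xi|>\Omega}S_\infty=\varepsilon$, and write $S_\infty(\Omega)$ for the value at radius $\Omega$. Then
$$\varepsilon=\frac d{2\nu}\,S_\infty(\Omega)\,\omega_d\Omega^d .$$
Widom's theorem [21] states that $\#\{j:\lambda_j>t\}\sim\operatorname{vol}\{\xi:S(\xi)>t\}$ as $t\to0$. Therefore $m(\varepsilon)\sim\omega_d\Omega^d$. It suffices to prove both parts of Theorem 2 with $\omega_d\Omega^d$ in place of $m(\varepsilon)$, and for one value of $A$.

**Lemma 1.** *Let $G\ge0$ and $W>0$ satisfy $G+W\le S$, and put $I=I_W$. Then*
$$\mathcal E\ge\int(G+W)\,\frac{1-WI}{1+GI}\,d\xi .$$

*Proof.* The posterior mean at $x$ is a linear rule applied to the data. Let $Q(x,\xi)$ be the result of applying this rule to $e_\xi$, and set $Q=0$ for $x\notin\mathcal X$. Then $Q(x,\cdot)\in V$ and
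$$v(x)=\int|e_\xi(x)-Q(x,\xi)|^2S(\xi)\,d\xi\qquad(x\in\mathcal X).$$
Put $p_\zeta(\xi)=\int Q(x,\xi)\overline{e_\zeta(x)}\,dx$ and $c(\xi)=p_\xi(\xi)$. Then $p_\zeta\in V$, and
$$\int_{\mathcal X}|e_\xi-Q|^2dx=1-2\operatorname{Re}c(\xi)+\int|Q(x,\xi)|^2dx .$$
The last integral is at least $|c(\xi)|^2$, by Cauchy–Schwarz. Plancherel's theorem also gives
$$\iint|Q|^2W\,dx\,d\xi=\iint|p_\zeta(\xi)|^2W(\xi)\,d\xi\,d\zeta\ge\int\frac{|c(\zeta)|^2}{I(\zeta)}\,d\zeta .$$
Use the first bound against $G$ and the second against $W$:
$$\mathcal E\ge\int\Bigl[(G+W)(1-2\operatorname{Re}c)+(G+1/I)|c|^2\Bigr]d\xi .$$
Minimising over $c$ pointwise gives the claim. ∎

In the next lemma and in the proof of Proposition 1, $W=W_1$ and $I=I_{W_1}$. All $o(1)$ terms refer to $d\to\infty$ with $\nu$ and $\delta$ fixed, and they are uniform over designs.

**Lemma 2.** *For $\delta\in(0,\frac14)$,*
$$\int_1^{1+\delta}\theta^{-\nu-1}\int I\gamma_\theta\,d\xi\,d\theta\le(\delta+o(1))\,\nu B .$$

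*Proof. Step 1: a translation identity.* Order the functions $\xi^\beta e_\xi(x_j)$ by $j$ and then by $|\beta|$. Apply Gram–Schmidt in $L^2(W)$. A translation of $\xi$ by $\omega$ multiplies each basis function by $e_\omega(x_j)$, up to a combination of earlier basis functions.

Fix a point $x_j$, and write $r=r_j$, $D=D_r$ and $\alpha=\nu-r$. Divide its $D$ basis functions by $e_\xi(x_j)$ and call the results $p_\beta$. They are orthonormal in $L^2(W)$, and
$$\int p_\beta(\xi+\omega)\,\overline{p_\beta(\xi)}\,W(\xi)\,d\xi=1\qquad\text{for all }\omega. \tag{7}$$
Put
$$F(\theta)=\frac{\theta^{-r}}D\sum_\beta\int|p_\beta|^2\gamma_\theta,\qquad s(\theta)=\theta^{-\alpha-1},$$
so that $\int_1^\infty Fs=1$. It suffices to show that
$$\int_1^{1+\delta}Fs\le\alpha\delta+o(1), \tag{8}$$
since multiplying by $D$ and summing over the points proves the lemma.

*Step 2: low Hermite degrees carry little mass.* Let $H_\kappa$ be the orthonormal Hermite polynomials, and put
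$$c_{\beta\kappa}(\theta)=\int p_\beta(\xi)\,H_\kappa(\xi/\sqrt\theta)\,\gamma_\theta(\xi)\,d\xi .$$
We claim that, for $\theta\ge1$ and $|\kappa|<r$,
$$\sum_\beta|c_{\beta\kappa}(\theta)|^2\le\int H_\kappa(\xi/\sqrt\theta)^2\,\frac{\gamma_\theta^2}W\le C_\nu\sqrt d\,\theta^\nu. \tag{9}$$
The first inequality is Bessel's inequality in $L^2(W)$.

For the second, restrict the integral defining $W$ to $t\in[\theta,\theta(1+d^{-1/2})]$. By Jensen's inequality, $1/W$ is at most $2^{\nu+1}\sqrt d\,\theta^\nu$ times the average of $1/\gamma_t$ over this interval. For such $t$,
$$\frac{\gamma_\theta^2}{\gamma_t}=\left(\frac{t^2}{\theta(2t-\theta)}\right)^{d/2}\gamma_{t'}\le\sqrt e\,\gamma_{t'},\qquad t'=\frac{\theta t}{2t-\theta}\le\theta .$$
The polynomial $H_\kappa$ involves fewer than $r$ coordinates, so $\int H_\kappa(\xi/\sqrt\theta)^2\gamma_{t'}\le C_\nu$. This proves (9).

*Step 3: the profile $F$ cannot decrease on average.* Average (7) over $\omega\sim\gamma_\eta$. Fubini's theorem applies because $p_\beta$ grows at most like $|\xi|^r$ and $r<\nu$. Put $\rho=\sqrt{\theta/(\theta+\eta)}$. Mehler's formula gives
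$$D=\int_1^\infty\sum_{\beta,\kappa}\rho^{|\kappa|}\,c_{\beta\kappa}(\theta+\eta)\,\overline{c_{\beta\kappa}(\theta)}\;\theta^{-\nu-1}d\theta .$$
Use $\rho^{|\kappa|}\le\rho^r+\frac{r\eta}{2\theta}\mathbf 1_{|\kappa|<r}$.

By Cauchy–Schwarz and Parseval, the terms with $\rho^r$ contribute at most $D\int_1^\infty\sqrt{F(\theta)F(\theta+\eta)}\,s(\theta)\,d\theta$. The other terms are absent if $r=0$. If $r\ge1$, (9) bounds them by
$$C_\nu\,\eta\,D_{r-1}\sqrt d\int_1^\infty\theta^{\nu/2}(\theta+\eta)^{\nu/2}\theta^{-\nu-2}d\theta\le C_{\nu,\eta}\,D\,d^{-1/2}.$$
The arithmetic–geometric mean inequality and $\int_1^\infty Fs=1$ now give
$$\int_1^\infty F(\theta+\eta)\,s(\theta)\,d\theta\ge1-2C_{\nu,\eta}\,d^{-1/2}. \tag{10}$$

*Step 4: renewal.* We adapt an argument of Kaluza [11]. Put $s_l=s(1+l\delta)$, so that $s_0=1$. Define $a_1,a_2,\dots$ recursively by $s_l=\sum_{i=1}^la_is_{l-i}$ for $l\ge1$.

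Suppose $a_1,\dots,a_l\ge0$. Since $s$ is log-convex, $s(1+l\delta+t)/s_l$ is nondecreasing in $l$ for each $t\ge0$. Hence
$$s(1+l\delta+t)\ge\sum_{i=1}^la_i\,s(1+(l-i)\delta+t). \tag{11}$$
Taking $t=\delta$ gives $a_{l+1}\ge0$. Since $a_1=s_1>0$, all the $a_i$ are nonnegative, and (11) holds for every $l\ge1$.

Summing the defining relation gives $\sum_ia_i=1-1/\sum_{l\ge0}s_l$. Since $\sum_ls_l\ge\delta^{-1}\int_1^\infty s=1/(\alpha\delta)$, we obtain $\sum_ia_i\ge1-\alpha\delta$. By (11) and (10),
$$\int_{1+\delta}^\infty Fs\ge\sum_ia_i\int_1^\infty F(\theta+i\delta)\,s(\theta)\,d\theta\ge\sum_ia_i\bigl(1-2C_{\nu,i\delta}\,d^{-1/2}\bigr)_+ .$$
The $a_i$ do not depend on $d$ or on the design. By dominated convergence, the right side is at least $1-\alpha\delta-o(1)$. This proves (8). ∎

### Proof of Proposition 1

Dilating the design reduces the claim to $T=1$. Write $R^2=\theta_0d$ with $\theta_0\in[1-\delta,1]$.

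*Step 1: smoothing.* The space $V$ is translation invariant. For $p\in V$ and any $\omega$,
$$|p(\xi)|^2\le I(\xi+\omega)\int|p(\zeta-\omega)|^2W(\zeta)\,d\zeta .$$
Take square roots, average over $\omega\sim\gamma_\eta$ and apply Cauchy–Schwarz. We have
$$W*\gamma_\eta=\int_{1+\eta}^\infty\gamma_\theta\,(\theta-\eta)^{-\nu-1}d\theta\le(1+\eta)^{\nu+1}W,$$
and therefore $I\le(1+\eta)^{\nu+1}\,I*\gamma_\eta$.

Let $J$ be the set of $\eta$ with $\theta_0+\eta\in[1+\delta^2,\,1+\delta-\delta^2]$. It lies in $[\delta^2,2\delta]$ and has length $\delta(1-2\delta)$. With $Y=\int_J\mu_R*\gamma_\eta\,d\eta$, we get
$$\delta(1-2\delta)\int I\,d\mu_R\le(1+2\delta)^{\nu+1}\int IY .$$
We shall prove the pointwise bound
$$Y\le(1+o(1))\int_1^{1+\delta}\gamma_\theta\,d\theta+o(1)\,W. \tag{12}$$
Together with Lemma 2 and $\int IW=M\le C_\nu B$, it implies the proposition. Put $y=|\xi|^2/d$.

*Step 2: the annulus $1+\delta^2/2\le y\le1+\delta-\delta^2/2$.* Let $U=\int_0^\infty\gamma_\theta\,d\theta$, which is a multiple of $|\xi|^{2-d}$. Newton's shell theorem gives $Y\le\mu_R*U\le U$. The substitution $z=|\xi|^2/\theta$ gives
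$$\int_1^{1+\delta}\gamma_\theta(\xi)\,d\theta=U(\xi)\,\mathbb P\bigl(1\le|\xi|^2/\chi^2_{d-2}\le1+\delta\bigr).$$
This probability tends to one uniformly on the annulus, which proves (12) there.

*Step 3: outside the annulus.* We have
$$\mu_R*\gamma_\eta(\xi)=\gamma_\eta(\xi)\,e^{-R^2/2\eta}\int\cosh(R\,u\cdot\xi/\eta)\,d\mu_1(u).$$
The integral increases with $R$. Thus $\mu_{R'}*\gamma_\eta\ge e^{-1/2\eta}\mu_R*\gamma_\eta$ whenever $R^2\le R'^2\le R^2+1$. The Gaussian $\gamma_{\theta_0}$ gives mass at least $c/\sqrt d$ to these radii. Hence, for $\eta\in J$,
$$\mu_R*\gamma_\eta\le C_\delta\sqrt d\,\gamma_\theta,\qquad\theta=\theta_0+\eta .$$

Next, $\partial_t\log\gamma_t(\xi)=\frac d2(y-t)/t^2$. Integrating this gives $\gamma_t(\xi)\ge e^{c_\delta d}\gamma_\theta(\xi)$ in each of two cases:

- $y<1+\delta^2/2$ and $t\in[1+\delta^2/2,\ 1+3\delta^2/4]$;
- $y>1+\delta-\delta^2/2$ and $t\in[1+\delta-3\delta^2/4,\ 1+\delta-\delta^2/2]$.

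In both cases $W(\xi)\ge c_{\nu,\delta}\,e^{c_\delta d}\gamma_\theta(\xi)$. Therefore $Y\le o(1)W$ outside the annulus, and (12) follows. ∎

### Proof of Theorem 2(a)

Choose $A=2^\nu\pi^{-d/2}\Gamma(d/2+\nu)$, so that $S_\infty=\int_0^\infty\gamma_\theta\,\theta^{-\nu-1}d\theta$. Then
$$\varepsilon=\frac{2^\nu\,\Gamma(d/2+\nu)}{\nu\,\Gamma(d/2)}\,\Omega^{-2\nu}=\frac{1+o(1)}\nu\Bigl(\frac d{\Omega^2}\Bigr)^\nu .$$
Suppose that $B\le q\frac d{2\nu}\omega_d\Omega^d$, that is, $B\le q\varepsilon/S_\infty(\Omega)$. We show that $\mathcal E>\varepsilon$.

Fix $q'\in(q,1)$. For a small $\delta$, define $T$, $\Omega_0$ and $\Omega_1$ by
$$\Omega^2=(1-\delta/2)dT,\qquad\Omega_0^2=(1-\delta)dT,\qquad\Omega_1^2=(1-\delta/4)dT .$$
Put $W=W_T$ and $I=I_W$. We have $\nu T^\nu=(1+o(1))(1-\delta/2)^{-\nu}/\varepsilon$. If $\delta$ is small in terms of $\nu,q,q'$, and $d$ is large, Proposition 1 gives
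$$\int I\,d\mu_R\le\frac{q'}{S_\infty(\Omega)}\qquad(\Omega_0\le R\le\sqrt{dT}). \tag{13}$$
Also $W(\xi)/S_\infty(\xi)=\mathbb P(\chi^2_{d+2\nu}\le|\xi|^2/T)$. For large $d$, this ratio is at most $1/2$ when $|\xi|\le\Omega_1$, and at least $1/3$ when $|\xi|\ge\sqrt{dT}$.

Let $\tilde S=\min(S_\infty,L)$ with $L=\max(2W(0),S_\infty(\Omega_0))$, and put $G=\tilde S-W\ge0$. For fixed $d$, the radius at which $S_\infty=L$ is a fixed multiple of $\sqrt T$, so it tends to infinity as $\varepsilon\to0$. Hence $S\ge\varkappa_\varepsilon\tilde S$ with $\varkappa_\varepsilon\to1$. Lemma 1, applied to $S/\varkappa_\varepsilon$, yields
$$\frac{\mathcal E}{\varkappa_\varepsilon}\ge\int\frac{\tilde S}{1+GI}-\int\frac{\tilde SWI}{1+GI}.$$

*The negative term.* For $|\xi|\le\Omega_1$ we have $G\ge\tilde S/2$, so the integrand is at most $2W$. Elsewhere it is at most $S_\infty(\Omega_1)WI$. With constants depending only on $\nu$ and $\delta$,
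$$\int_{|\xi|\le\Omega_1}W\le\frac{T^{-\nu}}\nu\,\mathbb P\bigl(\chi_d^2\le(1-\delta/4)d\bigr)\le Ce^{-cd}\varepsilon,$$
$$S_\infty(\Omega_1)\int WI=S_\infty(\Omega_1)M\le C(\Omega/\Omega_1)^d\,\varepsilon\le Ce^{-cd}\varepsilon .$$

*The positive term.* For $|\xi|\ge\Omega_0$, the integrand is at least $S_\infty/(1+S_\infty I)$. Up to radius $\sqrt{dT}$, apply Jensen's inequality on each sphere and use (13). Beyond that radius,
$$\frac{S_\infty}{1+S_\infty I}\ge S_\infty-S_\infty^2I\ge S_\infty-3S_\infty(\Omega_1)WI .$$

Put $h=2\nu/d$, substitute $y=(|\xi|/\Omega)^d$ and let $y_0=(\Omega_0/\Omega)^d\le e^{-cd}$. The estimates combine to
$$\frac{\mathcal E}{\varkappa_\varepsilon}\ge\int_{|\xi|\ge\Omega_0}\frac{S_\infty\,d\xi}{1+q'S_\infty/S_\infty(\Omega)}-Ce^{-cd}\varepsilon=\varepsilon\,h\int_{y_0}^\infty\frac{dy}{y^{1+h}+q'}-Ce^{-cd}\varepsilon .$$
The range $[0,y_0]$ would contribute at most $hy_0/q'$ to $h\int dy/(y^{1+h}+q')$. With $z=\pi h/(1+h)$, the complete integral is
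$$h\int_0^\infty\frac{dy}{y^{1+h}+q'}=q'^{-h/(1+h)}\frac z{\sin z}\ge1+\frac{2\nu}{d+2\nu}\log\frac1{q'}.$$
For large $d$, this gain of order $1/d$ exceeds the exponentially small errors. Fixing such a $d$ and letting $\varepsilon\to0$ gives $\mathcal E>\varepsilon$. ∎

## C Matérn Kernels: the Upper Bound

### Proof of Theorem 2(b)

Take $A=1$ and $d>\max(2r,2)$, and put $\alpha=\nu-r$. We construct an estimator from the data. The posterior mean is at least as accurate.

*Step 1: localisation.* Fix $\chi\in C_c^\infty((0,1)^d)$ with $0\le\chi\le1$, and regard $\chi f$ as a periodic function. A query of order $r$ to $f$ determines the same query to $\chi f$. The Fourier coefficient of $\chi f$ at $\zeta\in\mathbb Z^d$ has variance $(|\hat\chi|^2*S)(\zeta)$. By dominated convergence, this is asymptotic to $S(\zeta)\int\chi^2$ as $|\zeta|\to\infty$. Let $\tau_0(\zeta)$ be the larger of this variance and $S(\zeta)$. Then $\tau_0(\zeta)\sim|\zeta|^{-d-2\nu}$.

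*Step 2: one correction per query.* Let $P_r$ be the Gegenbauer polynomial of degree $r$ for the sphere in $\mathbb R^d$, normalised by $P_r(1)=1$. Its mean square over the sphere is $1/h_r$, where $h_r$ is the dimension of the space of spherical harmonics of degree $r$. As $d\to\infty$, $h_r\sim D_r$. For $\zeta\ne0$, put
$$Z_\zeta(\xi)=\Bigl(\frac{|\xi|}{|\zeta|}\Bigr)^rP_r\Bigl(\frac{\zeta\cdot\xi}{|\zeta||\xi|}\Bigr),$$
and let $Z_0=1$. Each $Z_\zeta$ is a polynomial in $\xi$ of degree at most $r$, with $Z_\zeta(\zeta)=1$.

Start from the estimate zero, and let $R$ be the current residual, with Fourier coefficients $R_\zeta$. At the next uniform point $x$, add
$$t_\zeta\,\overline{e_\zeta(x)}\,\bigl(Z_\zeta(\nabla/2\pi i)R\bigr)(x)$$
to the estimate of the coefficient at $\zeta$. This quantity can be computed from the data. Averaging over $x$ shows that the new residual $R'$ satisfies
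$$\mathbb E|R'_\zeta|^2=(1-t_\zeta)^2\,\mathbb E|R_\zeta|^2+t_\zeta^2\sum_{\xi\ne\zeta}Z_\zeta(\xi)^2\,\mathbb E|R_\xi|^2 .$$
Suppose that $\mathbb E|R_\xi|^2\le\tau_j(\xi)$ for all $\xi$, and that the last sum is at most $A_\zeta$. The choice $t_\zeta=\tau_j(\zeta)/(\tau_j(\zeta)+A_\zeta)$ gives $\mathbb E|R'_\zeta|^2\le\tau_{j+1}(\zeta)$, where
$$1/\tau_{j+1}(\zeta)=1/\tau_j(\zeta)+1/A_\zeta .$$
In particular, every residual has a finite expected squared $H^r$ norm, so the next correction is well defined.

For $\zeta\ne0$, and also for $\zeta=0$ when $r=0$, we can therefore take
$$\tau_j(\zeta)=\frac1{1/\tau_0(\zeta)+u_j|\zeta|^{2r}},\qquad u_0=0,\qquad u_{j+1}=u_j+\frac1{\Psi(u_j)},$$
where
$$\Psi(u)=\max_{|\vartheta|=1}\sum_{\xi\in\mathbb Z^d}\frac{Z_\vartheta(\xi)^2}{1/\tau_0(\xi)+u|\xi|^{2r}} .$$
When $r\ge1$, the zero mode does not enter $\Psi$. Its own recursion gives $\tau_N(0)\le\frac2N\sum_{\xi\ne0}\tau_{\lceil N/2\rceil-1}(\xi)$, which is negligible.

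*Step 3: solving the recursion.* Put $b=d/(d+2\alpha)$. Riemann sums, which converge uniformly in $\vartheta$, give
$$\Psi(u)\sim\frac1{h_r}\int\frac{d\xi}{|\xi|^{d+2\alpha}+u}=\frac{\omega_d}{h_r}\,\frac{\pi b}{\sin\pi b}\,u^{b-1}\qquad(u\to\infty).$$
Thus $u_{j+1}^b-u_j^b$ converges to $h_r\sin(\pi b)/(\pi\omega_d)$. Writing $u_N=\Omega_N^{d+2\alpha}$, we obtain
$$N\sim\frac\pi{h_r\sin\pi b}\,\omega_d\Omega_N^d .$$
Since $d>2r$, another Riemann sum gives
$$\sum_\zeta\tau_N(\zeta)\sim\int\frac{d\xi}{|\xi|^{d+2\nu}+u_N|\xi|^{2r}}=\frac z{\sin z}\int_{|\xi|>\Omega_N}S_\infty,\qquad z=\frac{2\pi\nu}{d+2\alpha}.$$
This sum bounds $\mathbb E\int_{\{\chi=1\}}v$.

*Step 4: the boundary layer.* We show that $\mathbb E\,v(x)\le CN^{-2\nu/d}$ uniformly in $x\in\mathcal X$, where $C$ may depend on $d$ and on the kernel.

Fix an integer $p>\nu$. Choose finitely many small balls in $(0,1)^d$ such that any selection of one point from each is unisolvent for polynomials of degree $p$, with uniformly bounded Lagrange weights at the origin. After reflecting coordinates, we may assume that $x+[0,\frac12]^d\subset\mathcal X$.

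Let $H\le\frac12$ be the smallest dyadic scale at which all these balls, scaled by $H$ and translated by $x$, contain a design point. Put $H=1$ if there is no such scale. Then $\mathbb P(H>2^{-l})\le C\exp(-cN2^{-ld})$. Polynomial extrapolation from these points gives
$$v(x)\le C\int\min(1,H|\xi|)^{2p+2}S(\xi)\,d\xi\le CH^{2\nu},$$
and the final bound is trivial when $H=1$. Taking expectations proves the claim.

The set $\{\chi\ne1\}$ can be given arbitrarily small volume in $\mathcal X$, so it does not affect the leading constant.

*Step 5: conclusion.* The tail integral of $S_\infty$ is proportional to $(\Omega_N^d)^{-2\nu/d}$. Hence $\mathbb E\,\mathcal E\le\varepsilon$ holds once
$$N\ge(1+o_\varepsilon(1))\,\frac\pi{h_r\sin\pi b}\Bigl(\frac z{\sin z}\Bigr)^{d/2\nu}\omega_d\Omega^d .$$
As $d\to\infty$, we have $\pi/\sin\pi b\sim d/(2\alpha)$, $h_r\sim D_r$ and $(z/\sin z)^{d/2\nu}\to1$. Multiplying by $(1-r/\nu)D_r=\alpha D_r/\nu$ gives the stated condition on $B$. ∎
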